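# EXACT LAST-ITERATE EXPONENTS FOR OPTIMISTIC GRADIENT METHODS UNDER OBSERVED LIPSCHITZ BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On its exact parameter region, the generalized optimistic gradient method has best-iterate squared residual $O(1/N)$, and the proof uses the operator only at the iterates and a solution. We determine what these points guarantee for the last iterate. Suppose they satisfy all pairwise $L$-Lipschitz and $\rho$-co-hypomonotonicity inequalities, with $0\le\rho L<1$. For every parameter pair in the region, the worst-case last-iterate squared residual is then $N^{-p_\star+o(1)}$, where $1/2<p_\star<1$. The exponent solves a one-dimensional variational problem and tends to $1/2$ at the curved boundary of the region. For $\rho=0$, the lower bound is realized by monotone operators whose global Lipschitz constant may exceed $L$ but is independent of $N$. Consequently, the Malitsky–Tam linesearch with nonincreasing steps fails to have an $O(1/N)$ last-iterate rate on a fixed monotone Lipschitz equation in Hilbert space, and we identify its exact exponent. Likewise, the value of the semidefinite relaxation for optimistic gradient that samples only the iterates and a solution is not $O(1/N)$, although earlier numerical evidence suggested that it is.

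## 1 INTRODUCTION

The generalized optimistic gradient method (GOGD) looks for a zero of a mapping $F$ on a real Hilbert space $\mathcal H$. Writing $F_k=F(x_k)$, it iterates

$$x_{k+1}=x_k-(\alpha+\beta)F_k+\beta F_{k-1},\qquad k\ge1. \tag{1}$$

The case $\alpha=\beta$ is the optimistic gradient (OG) method of Popov (1980). For $L$-Lipschitz operators with weak-Minty parameter $\rho$ and $0\le\rho L<1$, Anonymous (2027) proves that residuals always vanish precisely on the region

$$\mathcal R_{\rho,L}=\Big\{(\alpha,\beta)\ \Big|\ \rho<\beta<\frac1L,\quad 0<\alpha<\Psi_{\rho,L}(\beta):=\frac{2(\beta-\rho)(1-\beta^2L^2)}{1+\beta^2L^2-2\beta\rho L^2}\Big\}. \tag{2}$$

That paper gives two kinds of rate for nonlinear operators. Its best-iterate $O(1/N)$ bound holds throughout the region and uses inequalities only at the iterates and a solution. Its last-iterate bound needs co-hypomonotonicity, holds on a subregion, and applies the Lipschitz inequality at auxiliary points that the method never queries.

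We ask how far the last-iterate bound extends without those points. The distinction matters when the Lipschitz constant is unknown, because a linesearch can enforce the Lipschitz inequality only where it has evaluated $F$.

We show that a polynomial rate holds on the whole region, but that its sharp exponent is always less than one. The exponent depends on $(\alpha,\beta,\rho,L)$ through a single explicit number $\kappa\in(0,1)$. It equals $1-\Theta(\kappa)$ as $\kappa\to0$ and $1/2+\Theta(\sqrt{1-\kappa})$ as $\kappa\to1$.

The lower bound superposes a slow drift and a fast oscillation. The drift lengthens each step, which hides the oscillation from the Lipschitz test. The oscillation creates slack in the monotonicity inequalities, which lets the drift speed up. In a scaling limit, the possible drifts solve a differential inequality. Its dual supplies the multipliers for a matching upper bound.

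## 2 Related work

For globally $L$-Lipschitz monotone operators and sufficiently small constant steps, OG has last-iterate squared residual $O(1/N)$. Golowich et al. (2020) prove this with a Lipschitz Jacobian, and Gorbunov et al. (2022) and Cai et al. (2022) remove that assumption. Gorbunov et al. (2023) and Anonymous (2027) treat co-hypomonotone operators. The lower bounds accompanying these results have order $1/N$.

The closest work is Gorbunov et al. (2022, Section 2), which uses performance estimation (Drori & Teboulle, 2014). It compares two semidefinite relaxations for OG. One includes an auxiliary sequence and leads to their $O(1/N)$ proof. The other, $\widetilde G_{\rm OG}$, samples only the iterates and a solution. Their computations suggest that $\widetilde G_{\rm OG}$ is also $O(1/N)$, but not when constraints between distant iterates are dropped. We disprove the suggested rate and determine the true exponent. Ryu et al. (2020) showed that pairwise monotonicity and Lipschitz inequalities do not guarantee an interpolating operator with the same constant. Here that gap changes the order of convergence.

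Malitsky & Tam (2020) give a linesearch for OG. Ou et al. (2026) prove ergodic and best-iterate rates for a different adaptive one-call method. Shen & Kılınç-Karzan (2026) obtain last-iterate guarantees for parameter-free extragradient methods, which query additional points.

Our proofs borrow several ideas. Weighting monotonicity inequalities over many lags goes back to Zames & Falb (1968), and comparison with earlier iterates is central to the last-iterate analysis of Shamir & Zhang (2013). Our profiles are the squared screw functions of von Neumann & Schoenberg (1941). We extend cocoercive data by Kirszbraun's theorem, as in Ryu et al. (2020).

## 3 Main results

Throughout, $L>0$, $0\le\rho L<1$, and $(\alpha,\beta)\in\mathcal R_{\rho,L}$.

**Definition 3.1.** A *sampled trajectory* of length $N\le\infty$ consists of pairs $(x_k,F_k)$, $0\le k\le N$, in a real Hilbert space, together with a pair $(x_\star,F_\star)$ with $F_\star=0$. It satisfies (1) for $1\le k<N$ and, for all indices $i,j$ including $\star$,

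$$M_{ij}:=\langle F_i-F_j,x_i-x_j\rangle+\rho\|F_i-F_j\|^2\ge0, \tag{3}$$

$$\|F_i-F_j\|\le L\|x_i-x_j\|. \tag{4}$$

Inequality (3) is $\rho$-co-hypomonotonicity on the sampled points, and it is monotonicity when $\rho=0$. Set

$$m:=\beta-\rho-\frac\alpha2,\qquad n:=\beta+\rho+\frac\alpha2,\qquad \chi:=\frac{\alpha^2L^2}{4-(\alpha+2\beta)^2L^2},\qquad \kappa:=\frac{\chi n}{m}. \tag{5}$$

Section 4 shows that these numbers are positive and that $\kappa<1$.

Let $\phi_\omega(\xi)=(1-\cos\omega\xi)/\omega^2$, with $\phi_0(\xi)=\xi^2/2$. A *profile* is a mixture $\phi=\int\phi_\omega\,d\lambda(\omega)$ over a probability measure $\lambda$ on $\mathbb R$. Equivalently, $\phi(0)=\phi'(0)=0$ and $\phi''$ is a real characteristic function. Define

$$\mathcal L_p\phi:=\phi''-\xi\phi'+2p\phi,\qquad p_\star(\kappa):=\inf\big\{p\ge\tfrac12\ \big|\ \mathcal L_p\phi\ge1-\kappa\text{ on }\mathbb R\text{ for some profile }\phi\big\}. \tag{6}$$

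**Theorem 3.2.** *The exponent $p_\star=p_\star(\kappa)$ lies in $(1/2,1)$. The following statements hold with positive constants $C,c,L'$ depending only on $\alpha,\beta,\rho,L,p$.*

(a) *If $p<p_\star$, every sampled trajectory of finite length $N\ge1$ satisfies*
$$\|F_N\|^2\le CN^{-p}\max\{\|x_0-x_\star\|^2,\|x_1-x_\star\|^2\}.$$

(b) *If $p>p_\star$, then for every $N\ge1$ there is an infinite sampled trajectory with $x_0=x_1$, $\|x_1-x_\star\|=1$, and $\|F_N\|^2\ge cN^{-p}$. There is also a single infinite sampled trajectory with $x_0=x_1$ and $\limsup_N N^p\|F_N\|^2=\infty$.*

(c) *If $\rho=0$, each trajectory in (b) can be chosen to be generated by a monotone $L'$-Lipschitz mapping $F\colon\mathcal H\to\mathcal H$ with $F(x_\star)=0$.*

Section 5 proves (a), and Section 6 proves (b) and (c). For $\rho>0$, part (b) concerns the sampled points only.

Part (a) applies in particular to globally $L$-Lipschitz co-hypomonotone operators with a zero. It therefore gives them a last-iterate rate better than $N^{-1/2}$ on all of $\mathcal R_{\rho,L}$. Anonymous (2027) asks whether the rate $o(1/N)$ holds there. We do not decide that question, but part (b) shows that (3) and (4) cannot establish it for any parameter pair.

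For $\rho=0$ and $\alpha=\beta=\gamma$, the value $\widetilde G_{\rm OG}(\gamma,L,N)$ is the supremum of $\|F_{N+1}\|^2$ over sampled trajectories of length $N+1$ with $x_0=x_1$ and $\|x_1-x_\star\|\le1$. Theorem 3.2 thus gives

$$\widetilde G_{\rm OG}(\gamma,L,N)=N^{-p_\star(\kappa)+o(1)},\qquad \kappa=\frac{3\gamma^2L^2}{4-9\gamma^2L^2},\qquad 0<\gamma L<\frac1{\sqrt3}. \tag{7}$$

Next consider Algorithm 1 of Malitsky & Tam (2020) for equations, with its option of never increasing the step. Given $\eta_0>0$, $\zeta\in(0,1)$, and $\tau\in(0,1/2)$, it takes $\eta_k$ to be the first of $\eta_{k-1},\zeta\eta_{k-1},\zeta^2\eta_{k-1},\dots$ such that

$$x_{k+1}=x_k-\eta_kF_k-\eta_{k-1}(F_k-F_{k-1})\quad\text{satisfies}\quad \eta_k\|F_{k+1}-F_k\|\le\tau\|x_{k+1}-x_k\|. \tag{8}$$

**Corollary 3.3.** *Let $p_\tau:=p_\star\big(3\tau^2/(4-9\tau^2)\big)$. Then $\tau^2/16<1-p_\tau<9\tau^2/7$, and the following statements hold for (8).*

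(a) *If $p<p_\tau$, then $\|F(x_N)\|^2=O(N^{-p})$ for every monotone Lipschitz mapping with a zero and every initial pair. The implied constant may depend on the instance.*

(b) *If $p>p_\tau$, there are a monotone Lipschitz mapping on a Hilbert space, with a zero, and an initialization $x_0=x_1$ such that no trial step is rejected and $\limsup_N N^p\|F(x_N)\|^2=\infty$.*

The proof is in Appendix A.1.

## 4 The exponent and parameter choices

Since $\rho<\beta$, we have $\alpha<\Psi_{\rho,L}(\beta)<2(\beta-\rho)$, so $m>0$. Expansion gives

$$m\big(4-(\alpha+2\beta)^2L^2\big)-n\alpha^2L^2=2(1+\beta^2L^2-2\beta\rho L^2)\big(\Psi_{\rho,L}(\beta)-\alpha\big)>0.$$

Hence $(\alpha+2\beta)L<2$ and $0<\kappa<1$. For fixed $\beta$, we have $\kappa\to0$ as $\alpha\downarrow0$ and $\kappa\to1$ as $\alpha\uparrow\Psi_{\rho,L}(\beta)$. We have no closed form for $p_\star$, but the next result gives its order at both ends.

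**Proposition 4.1.** *For every $\kappa\in(0,1)$,*

$$\frac\kappa{12}\le1-p_\star(\kappa)\le\frac{3\kappa}4,\qquad \frac{\sqrt{1-\kappa}}{12}\le p_\star(\kappa)-\frac12\le3\sqrt{1-\kappa}.$$

For OG with $\gamma L=1/3$, the loss $1-p_\star$ lies between $1/108$ and $1/12$, which may explain why it was not detected numerically. As $\gamma L\uparrow1/\sqrt3$, the loss tends to $1/2$.

Each side of the threshold $p_\star$ has a certificate.

**Lemma 4.2.** *If $1/2\le p<p_\star$, there are $\sigma<1-\kappa$ and an even, smooth, compactly supported probability density $\Pi$ such that $\int\Pi\,\mathcal L_p\phi_\omega\,d\xi\le\sigma$ for every $\omega\in\mathbb R$.*

**Lemma 4.3.** *If $p>p_\star$, there are $\kappa'\in(0,\kappa)$ and an even, positive, positive-definite function $K\in C^2(\mathbb R)$ with $K''(0)=-1$. The functions $K,K',K''$ decay exponentially, and $\varphi:=K(0)-K$ satisfies, for some $c>0$,*

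$$\mathcal L_p\varphi\ge1-\kappa',\qquad \varphi(\xi)\ge c\min\{\xi^2,1\}.$$

Appendix A.2 proves these three statements.

## 5 Multiplier analysis and last-iterate bounds

We sum (3) over pairs of iterates, using lags up to about the square root of the remaining time. The sum shows that a residual above the claimed bound must go on growing exponentially, which we then rule out. Translate so that $x_\star=0$.

### 5.1 Two-point identity and change of time

Put $y_0=x_1+\beta F_0$. The recurrence (1) can be written as

$$y_k=y_{k-1}-\alpha F_k,\qquad x_k=y_{k-1}-\beta F_{k-1}. \tag{9}$$

Write $P_k=(F_k+F_{k-1})/2$ and $Q_k=(F_k-F_{k-1})/2$. For a doubly indexed quantity, let $\nabla a_{ij}=a_{ij}-a_{i-1,j-1}$. Define

$$T_{ij}:=\tfrac12\big(\langle F_i,x_j\rangle+\langle F_j,x_i\rangle\big)+\rho\langle F_i,F_j\rangle,$$

so that $M_{ij}=T_{ii}+T_{jj}-2T_{ij}$ and $M_{k\star}=T_{kk}$. By (9),

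$$T_{ij}=-\frac{\nabla\langle y_i,y_j\rangle}{2\alpha}+\Big(\rho+\frac\alpha2\Big)\langle F_i,F_j\rangle-\frac\beta2\big(\langle F_i,F_{j-1}\rangle+\langle F_j,F_{i-1}\rangle\big).$$

Substituting $F_k=P_k+Q_k$ and $F_{k-1}=P_k-Q_k$ gives

$$T_{ij}=-\frac{\nabla\langle y_i,y_j\rangle}{2\alpha}+\frac{2\rho+\alpha}4\nabla\langle F_i,F_j\rangle-m\langle P_i,P_j\rangle+n\langle Q_i,Q_j\rangle, \tag{10}$$

$$M_{ij}=-\frac{\nabla\|y_i-y_j\|^2}{2\alpha}+\frac{2\rho+\alpha}4\nabla\|F_i-F_j\|^2-m\|P_i-P_j\|^2+n\|Q_i-Q_j\|^2. \tag{11}$$

Both bounds use the same change of time. Let $b=2m/\alpha$. Given a horizon $N$ and a small $\nu>0$, define for $k\in\mathbb Z$

$$s_N=0,\qquad s_k-s_{k-1}=\nu_k:=\frac1{\nu^{-1}+b\max\{-s_k,0\}},\qquad \xi_{ij}:=s_j-s_i.$$

The sequence $(\nu_k)$ is nondecreasing and equals $\nu$ for $k\ge N$. Moreover,

$$\nu_j-\nu_i=b\,\vartheta_{ij}\xi_{ij}\nu_i\nu_j, \tag{12}$$

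where $\vartheta_{ij}\in[0,1]$ and $\vartheta_{ij}=1$ if $i,j\le N$. For $k\le N$, we have $\nu_k/\nu_{k-1}=1+b\nu_k^2$. When $b\nu^2\le1$, squaring and summing gives

$$2b(N-k)\le\nu_k^{-2}-\nu^{-2}\le3b(N-k). \tag{13}$$

Below, implied constants are independent of $\nu$, $N$, the indices, and the trajectory. Terms $o(1)$ tend to zero as $\nu\to0$, with the same uniformity.

**Lemma 5.1.** *Let $a_k>0$ satisfy $a_k/a_{k-1}=(1+b\nu_k^2)^{q_k}$ with $q_k=O(1)$. Then $\log(a_j/a_i)=O(\nu|\xi_{ij}|)$. If $K\in C^2$ and $(1+|\xi|)(|K|+|K'|+|K''|)$ is bounded, then, with $\xi=\xi_{ij}$,*

$$\nabla\big[a_ia_jK(\xi_{ij})\big]=b\,a_ia_j\nu_i\nu_j\big[(q_i+q_j)K(\xi)+\vartheta_{ij}\xi K'(\xi)+O(\nu)\big].$$

*Proof.* The first claim follows from $\nu_k^2\le\nu(s_k-s_{k-1})$. Let $\xi'=\xi_{i-1,j-1}=\xi-(\nu_j-\nu_i)$, so that $|\xi'-\xi|\le\nu$. By (12) and the mean value theorem,

$$K(\xi)-K(\xi')=b\nu_i\nu_j\big[\vartheta_{ij}\xi K'(\xi)+O(\nu)\big].$$

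By (12) again, both $\nu_i/\nu_j$ and $\nu_j/\nu_i$ equal $1+O(\nu|\xi|)$. Hence

$$1-\frac{a_{i-1}a_{j-1}}{a_ia_j}=b(q_i\nu_i^2+q_j\nu_j^2)+O(\nu_i^4+\nu_j^4)=b\nu_i\nu_j\big[q_i+q_j+O(\nu(1+|\xi|))\big].$$

Multiply the second display by $K(\xi')$ and add the first. □

### 5.2 A weighted energy estimate

Since $p_\star>1/2$, it suffices to treat $p\in[1/2,p_\star)$. Take $\Pi$ and $\sigma$ from Lemma 4.2, with $\Pi$ supported in $[-X+1,X-1]$. Set

$$h:=\lceil3X/\nu\rceil,\qquad E_k:=\sum_{k-h<l\le k}\|F_l\|^2.$$

**Lemma 5.2.** *There is $C_0$ such that the following holds for all sufficiently small $\nu$ and all $N\ge\nu^{-2}$. Suppose that, up to time $N$, (1) and (3) hold, (4) holds for consecutive indices, and $\|x_k\|+\|F_k\|\le D$. Then*

$$\sum_{N-\nu^{-2}<k\le N}\|F_k\|^2\le C_0E_N+C_0D^2(\nu^2N)^{-p}. \tag{14}$$

*Proof.* **Backward extension.** Set $y_{-1}=y_0+\alpha F_0$ and $y_k=0$ for $k\le-2$. Use (9) to define $F_k$ for $k<0$ and to redefine $x_k$ for $k\le0$. All vectors are $O(D)$, and (11) holds for all integers $i,j\le N$. For $k\le-2$, the pair $(x_k,F_k)$ equals $(x_\star,F_\star)$. Thus $M_{ij}\ge0$ unless $i$ or $j$ lies in $\{-1,0\}$.

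**Weights.** All sums below run over indices at most $N$. Define

$$w_k=\nu_k^{2p},\qquad g_k=\nu_k^{p+1/2},\qquad \mu_{ij}=g_ig_j\Pi(\xi_{ij}),$$

$$\mathcal A=\sum w_k\|F_k\|^2,\qquad \mathcal P=\sum w_k\|P_k\|^2,\qquad \mathcal Q=\sum w_k\|Q_k\|^2.$$

The symbol $\mathcal E$ denotes any quantity of size $O(\nu\mathcal A+w_NE_N+w_0D^2)$.

Call $(i,j)$ *near* if $|\xi_{ij}|\le X$. Between the members of a near pair, $\nu_k$, $g_k$, and $w_k$ vary by factors $1+O(\nu)$. If $(k,N)$ is near, then $N-k\le2X/\nu$, so both $k$ and $k-1$ occur in $E_N$. Put

$$f_{ij}=\|F_i\|+\|F_{i-1}\|+\|F_j\|+\|F_{j-1}\|,\qquad S_{ij}=\sum_{k=\min(i,j)}^{\max(i,j)}\|F_k\|.$$

An index $k$ belongs to $O(\nu_k^{-1})$ near pairs and lies between the members of $O(\nu_k^{-2})$ near pairs. For those pairs, $g_ig_j=O(w_k\nu_k)$ and $S_{ij}$ has $O(\nu_k^{-1})$ terms. Cauchy–Schwarz therefore gives

$$\sum_{\rm near}g_ig_j\big(f_{ij}^2+\nu_i\nu_jS_{ij}^2\big)=O(\mathcal A). \tag{15}$$

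**A Fourier inequality.** Let $u(s)=g_kP_k/\nu_k$ on $I_k=(s_{k-1},s_k]$ for $k\le N$, and $u(s)=0$ for $s>0$. Then $\int\|u\|^2=\mathcal P$. With $G=\xi\Pi'+(2p+1)\Pi$, define

$$\mathcal I_1=\iint_{\mathbb R^2}G(t-s)\Big\|\int_s^tu\Big\|^2ds\,dt,\qquad \mathcal I_2=\iint_{\mathbb R^2}\Pi(t-s)\langle u(s),u(t)\rangle\,ds\,dt.$$

The quadratic form $\mathcal I_1/2+\mathcal I_2$ has Fourier multiplier $\int(G\phi_\omega+\Pi\phi_\omega'')\,d\xi$. Integration by parts turns this into $\int\Pi\,\mathcal L_p\phi_\omega\,d\xi$. By Plancherel's theorem and Lemma 4.2,

$$\mathcal I_1+2\mathcal I_2\le2\sigma\mathcal P. \tag{16}$$

**Summing (11).** We multiply (11) by $\mu_{i-1,j-1}$, sum, and treat its four terms in order.

*First term.* Summation by parts has a nonpositive terminal contribution, so this term is at most $\frac1{2\alpha}\sum(\nabla\mu_{ij})\|y_i-y_j\|^2$. Only near pairs contribute, and Lemma 5.1 gives

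$$\nabla\mu_{ij}=b\,g_ig_j\nu_i\nu_j\big[G(\xi_{ij})+O(\nu)\big].$$

For $i\le j$, we have $\sum_{k=i+1}^jP_k=(y_i-y_j)/\alpha+(F_i-F_j)/2$. Hence, for near pairs and $(s,t)\in I_i\times I_j$,

$$\int_s^tu=\sqrt{g_ig_j}\Big[\frac{y_i-y_j}\alpha+O(\nu S_{ij}+f_{ij})\Big].$$

Since $\|y_i-y_j\|\le\alpha S_{ij}$, squaring gives

$$\Big\|\int_s^tu\Big\|^2=g_ig_j\Big[\frac{\|y_i-y_j\|^2}{\alpha^2}+O\big(\nu S_{ij}^2+\nu^{-1}f_{ij}^2\big)\Big].$$

The cell $I_i\times I_j$ has area $\nu_i\nu_j\le\nu^2$, so the errors total $O(\nu\mathcal A)$ by (15). The part of $\mathcal I_1$ with $\max(s,t)>0$ is $O(\int_{-X}^0\|u\|^2)=O(w_NE_N)$. As $b\alpha/2=m$, the first term is at most $m\mathcal I_1+\mathcal E$.

*Second term.* Sum by parts again. Since $\nabla\mu_{ij}=O(\nu^2g_ig_j)$, the interior contribution is $O(\nu^2\mathcal A)$. The terminal contribution is $O(w_NE_N)$. This term is therefore $\mathcal E$.

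*Third term.* On $I_i\times I_j$, we have $\mu_{i-1,j-1}=g_ig_j[\Pi(t-s)+O(\nu)]$, and $g_ig_j=w_i\nu_j(1+O(\nu))$ for near pairs. The row sum $\sum_j\mu_{i-1,j-1}$ is thus $O(w_i)$ for every $i$. It equals $w_i(1+O(\nu))$ unless $(i,N)$ is near. Expanding the square and using (15), the third term is $-2m\mathcal P+2m\mathcal I_2+\mathcal E$.

*Fourth term.* The same row sums give $2n\mathcal Q-2n\sum\mu_{i-1,j-1}\langle Q_i,Q_j\rangle+\mathcal E$. Substitute $Q_j=(F_j-F_{j-1})/2$ and sum by parts in $j$. Since $\mu_{i-1,j}-\mu_{i-1,j-1}=O(\nu g_ig_j)$, the cross sum is $\mathcal E$.

The pairs for which $M_{ij}$ may be negative have total weight $O(w_0)$, and there $M_{ij}=O(D^2)$. Combining the four terms with (16) yields

$$m(1-\sigma)\mathcal P\le n\mathcal Q+\mathcal E. \tag{17}$$

**Summing (4).** Since $x_{k+1}-x_k=-\alpha P_k-(\alpha+2\beta)Q_k$ and $4\langle P_k,Q_k\rangle=\|F_k\|^2-\|F_{k-1}\|^2$, the consecutive Lipschitz inequality reads

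$$\frac4{L^2}\|Q_{k+1}\|^2\le\alpha^2\|P_k\|^2+(\alpha+2\beta)^2\|Q_k\|^2+\frac{\alpha(\alpha+2\beta)}2\big(\|F_k\|^2-\|F_{k-1}\|^2\big).$$

This holds for all $k<N$, apart from errors $O(D^2)$ at $k=-2,-1,0$. Multiply by $w_k$ and sum, using $w_{k+1}/w_k=1+O(\nu^2)$. The result is $\mathcal Q\le\chi\mathcal P+\mathcal E$.

Inserting this in (17) gives $m(1-\sigma-\kappa)\mathcal P\le\mathcal E$, with a positive coefficient on the left. Thus $\mathcal P$ and $\mathcal Q$ are both $\mathcal E$. The parallelogram identity gives $\mathcal A=\mathcal P+\mathcal Q+\mathcal E$. For small $\nu$, the term $O(\nu\mathcal A)$ can be absorbed, leaving

$$\mathcal A=O(w_NE_N+w_0D^2).$$

Finally, (13) gives $w_k/w_N\ge(1+3b)^{-p}$ for $N-k\le\nu^{-2}$, and $w_0/w_N\le(2b\nu^2N)^{-p}$. This proves (14). □

**Lemma 5.3.** *One can fix $\nu$, an integer $H\ge h$, and $C_1>0$ so that, under the hypotheses of Lemma 5.2 and for $\nu^{-2}\le k\le N-H$,*

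$$E_k>C_1D^2k^{-p}\quad\Longrightarrow\quad E_{k+H}\ge2E_k.$$

*Proof.* Fix an integer $J\ge4C_0^2$, then $\nu$ so small that $(J+1)h\le\nu^{-2}$. Let $H=Jh$ and $C_1=2C_0\nu^{-2p}$. Applying (14) at the terminal times $k+lh$ gives

$$E_k+E_{k+h}+\dots+E_{k+lh}\le C_0E_{k+lh}+E_k/2\qquad(1\le l\le J).$$

Each $E_{k+lh}$ is therefore at least $E_k/(2C_0)$. The case $l=J$ then gives $C_0E_{k+H}\ge JE_k/(2C_0)$. □

### 5.3 Excluding exponential growth

We use two facts from Anonymous (2027, Lemmas 5.1 and 5.2). Write $d_k=x_k-x_{k-1}$ and fix a point $z$. There are positive constants $c,c',B$ and a quadratic form $V_k$ in $(x_k-z,d_k,F_k,F_{k-1})$, with coefficients depending only on $\alpha,\beta,\rho,L$, such that (1) implies

$$V_k-V_{k+1}=c\|d_{k+1}\|^2+B\big(L^2\|d_k\|^2-\|F_k-F_{k-1}\|^2\big)+2\alpha\big(\langle F_{k+1},x_{k+1}-z\rangle+\rho\|F_{k+1}\|^2\big). \tag{18}$$

Independently of (1), we have $V_k\ge c'\|x_k-z\|^2$ whenever

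$$\|F_k-F_{k-1}\|\le L\|d_k\|,\qquad \|F_k\|\le L\|x_k-z\|,\qquad \langle F_k,x_k-z\rangle+\rho\|F_k\|^2\ge0. \tag{19}$$

*Proof of Theorem 3.2(a).* Taking $z=x_\star=0$ shows that $\|x_k\|+\|F_k\|\le D$ for some $D=O(\max\{\|x_0\|,\|x_1\|\})$.

Next fix $1\le i<j\le N$. Take $z=x_i$ and replace every $F_k$ by $F_k-F_i$. Then (19) follows from (3) and (4), while (1) holds with the additive error $-\alpha F_i$. Let $R=\|F_i\|+\max_{i\le k\le j}\|x_k-x_i\|$. For $i<k<j$, all vectors in the quadratic identity (18) are $O(R)$, so $V_{k+1}\le V_k+O(R\|F_i\|)$. Also,

$$V_{i+1}=O(\|d_{i+1}\|^2)=O\big(R(\|F_i\|+\|F_{i-1}\|)\big).$$

The lower bound on $V_k$ gives $R^2=O\big((j-i)R(\|F_i\|+\|F_{i-1}\|)\big)$. Since $\|F_j\|=O(R)$,

$$\|F_j\|=O\big((j-i)(\|F_i\|+\|F_{i-1}\|)\big).$$

With $\nu$ and $H$ fixed as in Lemma 5.3, it follows that $E_{k+lH}\le C_2l^2E_k$ for a constant $C_2$. Fix $l$ with $2^l>C_2l^2$, and let $k=N-lH$ for large $N$. If $E_k>C_1D^2k^{-p}$, repeated use of Lemma 5.3 would give $E_N\ge2^lE_k$, a contradiction. Hence

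$$\|F_N\|^2\le E_N\le C_1C_2l^2D^2(N-lH)^{-p}.$$

The remaining finitely many $N$ are covered by $\|F_N\|\le D$. □

## 6 Sharpness via a hidden oscillation

Fix $p>p_\star$, and take $K,\varphi,\kappa'$ from Lemma 4.3. Complex $L^2$ spaces are regarded as real Hilbert spaces.

### 6.1 Construction

**The drift.** By Bochner's theorem, $K$ is the Fourier transform of a symmetric finite measure, whose second moment is $-K''(0)=1$. In the $L^2$ space of that measure, let $Z(s)$ be the function $\omega\mapsto\exp(\mathrm i\omega s)$. Then

$$\langle Z(s),Z(t)\rangle=K(t-s),\qquad \langle Z'(s),Z'(t)\rangle=-K''(t-s).$$

In particular, $Z'$ has unit norm and is uniformly continuous.

Since $|\xi\varphi'|=O(\min\{\xi^2,1\})$, we can fix $\Lambda\ge p$ with $(\Lambda-p)\varphi\ge|\xi\varphi'|$. Put $p_k=p$ for $k\le N$ and $p_k=\Lambda$ for $k>N$. Define

$$r_N=1,\qquad r_k=r_{k-1}(1+b\nu_k^2)^{-p_k},\qquad e_k=r_k\nu_k/\alpha.$$

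When $p<1$, the radius $r_k$ decreases while the residual scale $e_k$ increases until time $N$.

**The oscillation.** Let $\gamma(z)=\alpha/(1-z)-\beta/z$, so that $\gamma(-1)=\beta+\alpha/2$. Because $\kappa'<\kappa$, there is $\theta>0$ with $\kappa'm/n<\theta^2<\chi$. Choose a closed arc $\Gamma$ of the unit circle around $-1$, excluding $1$, on which

$$\theta^2(\rho+\operatorname{Re}\gamma)>\kappa'm,\qquad 4\theta^2(1-L^2|\gamma|^2)<\alpha^2L^2. \tag{20}$$

Equip $\Gamma$ with normalized arc length, and set

$$\Theta_d:=\frac{\theta^2}m\int_\Gamma(\rho+\operatorname{Re}\gamma)\operatorname{Re}(z^d).$$

Then $\Theta_0>\kappa'$ and $\Theta_d<\Theta_0$ for $d\ge1$. Also, $\Theta_d\to0$ by the Riemann–Lebesgue lemma.

**The trajectory.** In the direct sum of the drift space and $L^2(\Gamma)$, set

$$y_k=\Big(r_kZ(s_k),\ \alpha\theta e_k\frac{z^{k+1}}{1-z}\Big),\qquad x_\star=0,$$

and define $F_k$ and $x_k$ by (9). Then (1) holds exactly. Since $r_{k-1}/r_k=1+O(\nu_k^2)$ and $e_{k-1}/e_k=1+O(\nu^2)$,

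$$F_k=e_k\big[(-Z'(s_k),\ \theta z^k)+o(1)\big],\qquad x_k=\big(r_kZ(s_k)+O(e_k),\ e_k[\theta\gamma(z)z^k+o(1)]\big). \tag{21}$$

### 6.2 Verifying all pairs

**Lemma 6.1.** *There are $\nu>0$ and $\varepsilon\in(0,1/L]$, independent of $N$, such that all pairs of indices, including $\star$, satisfy (4) and*

$$M_{ij}\ge\varepsilon\|F_i-F_j\|^2. \tag{22}$$

*Proof.* Let $i\le j$, $d=j-i$, and $\xi=\xi_{ij}$. For the drift, use (10), Lemma 5.1, and (21). Its component of $Q_k$ is $o(e_k)$, and its contribution to $\nabla\langle F_i,F_j\rangle$ is $o(e_ie_j)$. For the oscillation, insert (21) in the definition of $T_{ij}$. Together these give

$$T_{ij}=me_ie_j\big[K''(\xi)-\vartheta_{ij}\xi K'(\xi)+(p_i+p_j)K(\xi)+\Theta_d+o(1)\big]. \tag{23}$$

**Pairs with the solution.** Letting $\xi\to\infty$ in Lemma 4.3 gives $2pK(0)\ge1-\kappa'$. Hence $M_{k\star}=T_{kk}\ge me_k^2(\Theta_0-\kappa'-o(1))$. This proves (22) because $\|F_k\|=O(e_k)$. Inequality (4) holds because $e_k=O(\nu r_k)$ and $\|x_k\|\ge r_k(\sqrt{K(0)}-o(1))$.

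**Inequality (22) for $i<j$.** We have $\log(e_j/e_i)=O(\nu\xi)$. In any term with an exponentially decaying factor, we may therefore interchange $e_i^2$, $e_ie_j$, and $e_j^2$ at a cost of $o(e_i^2+e_j^2)$. Also, $2e_ie_j\Theta_d\le(e_i^2+e_j^2)\Theta_d^+$, where $\Theta_d^+=\max\{\Theta_d,0\}$. Thus (23) gives

$$\frac{M_{ij}}m\ge\sum_{k\in\{i,j\}}e_k^2\big[\varphi''(\xi)-\vartheta_{ij}\xi\varphi'(\xi)+2p_k\varphi(\xi)-1+\Theta_0-\Theta_d^+-o(1)\big].$$

If $j\le N$, the first three terms in each bracket equal $\mathcal L_p\varphi(\xi)$. If $j>N$, their weighted sum exceeds $(e_i^2+e_j^2)\mathcal L_p\varphi(\xi)$ by at least

$$2e_j^2(\Lambda-p)\varphi(\xi)-(e_i^2+e_j^2)|\xi\varphi'(\xi)|\ge-o(e_i^2+e_j^2).$$

In both cases,

$$M_{ij}\ge m(e_i^2+e_j^2)\big[\mathcal L_p\varphi(\xi)-1+\Theta_0-\Theta_d^+-o(1)\big]. \tag{24}$$

Choose $d_0$ so that $\Theta_d^+\le(\Theta_0-\kappa')/2$ for $d>d_0$. For those lags, the bracket in (24) is at least $(\Theta_0-\kappa')/2-o(1)$. For $1\le d\le d_0$, we have $\xi\le d_0\nu$, so $\mathcal L_p\varphi(\xi)=1+o(1)$ and the bracket is $\Theta_0-\Theta_d^+-o(1)$. The bracket is therefore uniformly positive for small $\nu$. Since $\|F_i-F_j\|^2=O(e_i^2+e_j^2)$, (22) follows.

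**Inequality (4) for $i<j$.** As $K\ge0$,

$$\|r_iZ(s_i)-r_jZ(s_j)\|^2\ge(r_i^2+r_j^2)\varphi(\xi)\ge c(r_i^2+r_j^2)\min\{\xi^2,1\}.$$

If $\xi\le1$, then $\nu_j\le2\nu_i$ and $\xi\ge d\nu_j/2$. Thus $\min\{\xi,1\}\ge\nu_j\min\{d/2,1/\nu\}$ in all cases. Using $\nu_j\ge\nu_i$ and (21), we obtain, for some $c''>0$,

$$\|x_i-x_j\|\ge(e_i+e_j)\big[c''\min\{d,1/\nu\}-O(1)\big].$$

This proves (4) for all $d$ above a fixed $d_1$, once $\nu$ is small.

For $1\le d\le d_1$, (9) and (21) show that the drift component of $x_j-x_i$ is $\alpha de_i(Z'(s_i)+o(1))$. Consequently,

$$L^2\|x_i-x_j\|^2-\|F_i-F_j\|^2=e_i^2\Big[\alpha^2L^2d^2-\theta^2\int_\Gamma|z^d-1|^2(1-L^2|\gamma|^2)+o(1)\Big].$$

This is positive for small $\nu$, by (20) and $|z^d-1|^2\le4$. □

### 6.3 Initialization and extension

*Proof of Theorem 3.2(b) and (c).* Fix $\nu$ and $\varepsilon$ as in Lemma 6.1, with $\nu$ small enough that (21) gives $\|F_N\|\ge\nu/(2\alpha)$. By (13),

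$$r_0^2=(\nu/\nu_0)^{2p}\le(1+3b\nu^2N)^p.$$

To make the initial points equal, replace both $x_0$ and $x_1$ by $x_2+\alpha F_1$, and replace $F_0$ by $F_1$. This preserves (1). Only inequalities between the new initial point and an index in $\{2,3,\dots,\star\}$ can fail. All vectors are $O(r_0)$, so (22) and the squared form of (4) fail by at most $O(r_0^2)$.

We repair them with one more coordinate. Let $(v_k)$ be the GOGD trajectory of the scalar map $v\mapsto Lv/2$, with $v_0=v_1=1$ and $v_\star=0$. Its recurrence has nonnegative coefficients with sum $1-\alpha L/2$, so $0\le v_k\le1-\alpha L/2$ for $k\ge2$. Both inequalities hold for this map, with slack a positive multiple of $(v_i-v_j)^2$. Appending this trajectory, scaled by a large constant times $r_0$, restores all inequalities. We still have $\|x_1\|^2=O(N^p)$, so rescaling gives the first claim of (b).

For the second claim, fix $p'\in(p_\star,p)$. Take the normalized examples for exponent $p'$ and horizons $2^l$, $l\ge1$. Scale the $l$th by $1/l$ and form their direct sum. The initial point has finite norm, and so do all later vectors by (1) and $\|F_k\|\le L\|x_k\|$. Inequality (22) and the squared form of (4) add over blocks with the same $\varepsilon$. Since $\|F_{2^l}\|^2\ge c\,2^{-lp'}/l^2$, the claim follows.

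Finally, let $\rho=0$. Inequality (22) says that $x_k\mapsto x_k-2\varepsilon F_k$ is nonexpansive on the sampled points. By Kirszbraun's theorem, it extends to a nonexpansive map $T\colon\mathcal H\to\mathcal H$. Then $F=(\mathrm{Id}-T)/(2\varepsilon)$ is monotone and $(1/\varepsilon)$-Lipschitz, and it takes the prescribed values. This proves (c). □

## 7 Conclusion

When the Lipschitz and co-hypomonotonicity inequalities are known only at the iterates and a solution, the last-iterate exponent of GOGD on $\mathcal R_{\rho,L}$ is $p_\star(\kappa)\in(1/2,1)$. The same exponent governs the nonincreasing linesearch (8) on monotone Lipschitz equations in Hilbert space. Our results do not cover the endpoint $p=p_\star$, sharp rates in fixed dimension, or adaptive rules that increase the step.

## REFERENCES

Anonymous. Exact parameter regions for generalized optimistic gradient methods. Under review at ICLR, 2027.

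Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. In *NeurIPS*, 2022.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 145:451–482, 2014.

N. Golowich, S. Pattathil, and C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. In *NeurIPS*, 2020.

E. Gorbunov, A. Taylor, and G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. In *NeurIPS*, 2022. arXiv:2205.08446.

E. Gorbunov, A. Taylor, S. Horváth, and G. Gidel. Convergence of proximal point and extragradient-based methods beyond monotonicity: The case of negative comonotonicity. In *ICML*, 2023.

Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM Journal on Optimization*, 30(2):1451–1472, 2020.

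H. Ou, A. Themelis, and P. Latafat. An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936, 2026.

L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 28(5):845–848, 1980.

E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization*, 30(3):2251–2271, 2020.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

L. Shen and F. Kılınç-Karzan. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662, 2026.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

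J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the American Mathematical Society*, 50:226–251, 1941.

G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1):89–108, 1968.

## A Additional proofs

### A.1 Proofs for Section 3

*Proof of Corollary 3.3.* The bounds on $p_\tau$ follow from Proposition 4.1 and $7/4<4-9\tau^2<4$.

(a) Since $F$ is Lipschitz, every sufficiently small step is accepted. Hence $\eta_k$ eventually equals a constant $\eta$. From then on, (8) is GOGD with $\alpha=\beta=\eta$, and consecutive iterates satisfy (4) with $L=\tau/\eta$. These parameters lie in $\mathcal R_{0,L}$ because $\tau<1/\sqrt3$.

By Malitsky & Tam (2020, Lemma 3.3), the quantity

$$\|x_k-x_\star\|^2-2\eta_{k-1}\langle F_k-F_{k-1},x_k-x_\star\rangle+\tfrac12\|x_k-x_{k-1}\|^2$$

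is nonincreasing. The acceptance test bounds it below by $\frac12\|x_k-x_\star\|^2$. After a shift of indices, Lemma 5.3 therefore applies at every large horizon with one value of $D$. If $E_k>C_1D^2k^{-p}$ for some $k\ge\nu^{-2}$, then $E_{k+lH}\ge2^lE_k$ for all $l$, which contradicts boundedness.

(b) Apply Theorem 3.2(b) and (c) with $\rho=0$, $\alpha=\beta=\eta_0$, and $L=\tau/\eta_0$. By (4), every first trial is accepted. □

### A.2 Proofs for Section 4

Every profile is even and satisfies $0\le\phi\le\xi^2/2$, $|\phi'|\le|\xi|$, and $|\phi''|\le1$. Cauchy–Schwarz and $\sin^2t\le2(1-\cos t)$ also give $(\phi')^2\le2\phi$. Since $\phi\ge0$, the function $\mathcal L_p\phi$ is nondecreasing in $p$.

For $\ell>0$, let $w=\sqrt{1+\xi^2/\ell^2}$ and $\psi_\ell=\ell^2(w-1)$. This is a profile because $\psi_\ell''=w^{-3}$ is a mixture of Gaussian characteristic functions. Differentiation gives

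$$\mathcal L_p\psi_\ell=w^{-3}+\ell^2\big[(2p-1)w+w^{-1}-2p\big]. \tag{25}$$

*Proof of Proposition 4.1.* **The bound $p_\star\le1-\kappa/12$.** Let $q=\kappa/12$, $p=1-q$, and $v=1-1/w$. The bracket in (25) equals $(w-1)(v-2q)$, which is at least $v^2-4qv$. To see this, use $v\le w-1\le2v$ when $v\le1/2$, and $w-1\ge v\ge2q$ otherwise. Also, $w^{-3}\ge1-3v$. Taking $\ell^2=3/(4q)$ gives

$$\mathcal L_p\psi_\ell\ge1-6v+\ell^2v^2\ge1-12q=1-\kappa.$$

**The bound $p_\star\le1/2+3\sqrt{1-\kappa}$.** Let $\delta=2p-1\in(0,1]$. By (25) and $v\le|\xi|/2$ for $\ell=1$,

$$\mathcal L_p\psi_\ell\ge\delta\ell|\xi|-2\ell^2,\qquad \mathcal L_p\psi_1\ge\mathcal L_{1/2}\psi_1\ge1-2|\xi|.$$

With $\ell=\delta/8$ and $a=\delta^2/16$, the profile $\phi=(\psi_\ell+a\psi_1)/(1+a)$ satisfies $\mathcal L_p\phi\ge\delta^2/34$. Take $\delta=6\sqrt{1-\kappa}$ if this is at most one. Otherwise the bound follows from $p_\star\le1$.

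For the remaining bounds, let $p\in[1/2,1]$ and suppose that a profile satisfies $\mathcal L_p\phi\ge1-\kappa$.

**The bound $p_\star\ge1-3\kappa/4$.** Set $a=\sqrt{4p+2}$. Integration by parts and $\phi''\le1$ give

$$(1-\kappa)a\le\int_0^a\mathcal L_p\phi\,d\xi=\int_0^a\phi''(\xi)\Big(1-\frac{a(a-\xi)}2\Big)^2d\xi\le a\Big(1-\frac{(1-p)a^2}3\Big).$$

Since $a^2\ge4$, we obtain $1-p\le3\kappa/4$.

**The bound $p_\star\ge1/2+\sqrt{1-\kappa}/12$.** Let $\delta=2p-1$. We may assume $\delta<1/2$. Put $U=\xi\phi'-\phi$ and $A=\sup_{\xi>0}\phi(\xi)/(\xi+\xi^2)\in(0,1/2]$. For $\xi\ge0$,

$$(Ue^{-\xi^2/2})'\ge\xi e^{-\xi^2/2}(1-\kappa-\delta\phi).$$

Integrating from $\xi$ to infinity yields

$$U(\xi)+1-\kappa\le\delta Ae^{\xi^2/2}\int_\xi^\infty(t^2+t^3)e^{-t^2/2}dt\le\delta A(2\xi^2+4). \tag{26}$$

Also, $U\le\xi^2/2$ because $U'=\xi\phi''$. Therefore

$$\frac{\phi(\xi)}\xi=\int_0^\xi\frac{U(t)}{t^2}dt\le2\delta A\xi+\int_0^\infty\min\Big\{\frac12,\frac{4\delta A}{t^2}\Big\}dt=2\delta A\xi+\sqrt{8\delta A}.$$

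Thus $A\le\max\{2\delta A,\sqrt{8\delta A}\}$, which forces $A\le8\delta$. At $\xi=0$, (26) now gives $1-\kappa\le32\delta^2$, and the bound follows. □

*Proof of Lemma 4.2.* Let $\Pi$ range over even, smooth, compactly supported probability densities, and let $\lambda$ range over nonnegative measures of mass at most one. The latter set is convex and weak-* compact. For each $\Pi$, the function $\omega\mapsto\int\Pi\,\mathcal L_p\phi_\omega\,d\xi$ is continuous and vanishes at infinity. The minimax theorem for a separately continuous bilinear function on two convex sets, one of them compact (Sion, 1958), gives

$$\inf_\Pi\max_\lambda\iint\Pi\,\mathcal L_p\phi_\omega\,d\xi\,d\lambda=\max_\lambda\inf_\Pi\iint\Pi\,\mathcal L_p\phi_\omega\,d\xi\,d\lambda.$$

Suppose this value is at least $1-\kappa$. For a maximizing $\lambda$, the continuous even function $\mathcal L_p\int\phi_\omega\,d\lambda$ is then at least $1-\kappa>0$ everywhere. Normalizing $\lambda$ to mass one preserves this inequality, which contradicts $p<p_\star$. Hence some $\Pi$ has an inner maximum $\sigma<1-\kappa$. Taking point masses for $\lambda$ proves the claim. □

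*Proof of Lemma 4.3.* Choose $p_\star<p_0<p_1<p$ and a profile $\tilde\phi$ with $\mathcal L_{p_0}\tilde\phi\ge1-\kappa$. Then $\mathcal L_{p_1}\tilde\phi>1-\kappa$ pointwise. This is immediate where $\tilde\phi>0$. Where $\tilde\phi=0$, the mixture representation gives $\tilde\phi'=0$ and $\tilde\phi''=1$.

By (25), $\mathcal L_{p_1}\psi_1\ge1$ outside a compact interval. Treating that interval and its complement separately, we find a small $a>0$ and $\kappa'\in(0,\kappa)$ such that $\phi=(1-a)\tilde\phi+a\psi_1$ satisfies $\mathcal L_{p_1}\phi\ge1-\kappa'$.

Let $R=3/(2(p-p_1))$, $Y=e^{-\phi/R}$, and $K=RY$. The Lévy–Khintchine formula shows that $K$ is positive definite, and $K''(0)=-1$. Since $\phi\ge a\psi_1$, the exponential decay and the lower bound on $\varphi=R(1-Y)$ follow. Finally, $(\phi')^2\le2\phi$ and $Y\phi\le R(1-Y)$ give

$$\begin{aligned}
\mathcal L_p\varphi&=Y\big[\phi''-\xi\phi'-(\phi')^2/R\big]+2pR(1-Y)\\
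&\ge Y\big[1-\kappa'-(2p_1+2/R)\phi\big]+2pR(1-Y)\\
&\ge(1-\kappa')Y+\big[2(p-p_1)R-2\big](1-Y)\ \ge\ 1-\kappa'.\qquad\square
\end{aligned}$$
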